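\documentclass[11pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dto}{\xrightarrow{d}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\title[Exact orbit-Hausdorff rates for the multivariate folded normal]
{Maximum Likelihood Attains the Minimax Orbit-Hausdorff Rate $n^{-1/(2d+6)}$
for the $d$-Variate Folded Normal with Unknown Mean and Covariance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider maximum likelihood estimation of the mean and covariance matrix of a
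$d$-variate normal vector when only the absolute values of its coordinates are observed.
The parameter is identified up to sign changes. We prove that the set of unconstrained
maximizers approaches the true orbit in Hausdorff distance at rate $n^{-1/(2d+6)}$, and
that this is the minimax rate. The bound is nonasymptotic, has no logarithmic factor, and
is uniform over all means and all positive definite covariance matrices. At a fixed
parameter the rate is $n^{-1/2}$ if the stabilizer is trivial and $n^{-1/8}$ otherwise.
The statistical part of the argument covers the heteroscedastic Gaussian mixture generated
by any finite orthogonal group, for which maximum likelihood is minimax rate optimal
without a sieve or a penalty. In dimension one we also show that likelihood ratio
confidence sets have asymptotically correct coverage uniformly over the parameter space.
\end{abstract}

\maketitle
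\tableofcontents

\section{Introduction and prior literature}

When a finite group leaves a model invariant, an estimator can at best recover the orbit of
the true parameter. Mallik \cite{Mallik} formulated consistency in these terms and proved,
for the univariate folded normal, that the set of maximum likelihood estimators (MLEs)
converges in probability to the true orbit in Hausdorff distance, at each fixed parameter.
This paper determines the exact speed of that convergence, in every dimension and uniformly
over the parameter space. We observe independent copies of $(|X_1|,\dots,|X_d|)$, where
$X\sim N_d(\mu,\Sigma)$ and both $\mu$ and $\Sigma$ are unknown.

The univariate distribution goes back to Leone, Nelson and Nottingham \cite{LNN}, and its
likelihood equations are discussed in \cite{TBH}. For the multivariate distribution see
\cite{CC,LJYP}. After random signs are attached, the univariate model is a symmetric
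two-component normal mixture. The rate $n^{-1/8}$ is known for such mixtures when the
variance is unknown \cite{ChenChen}, and Manole and Ho \cite{MH} obtained it for the MLE
uniformly over compact sets, up to logarithmic factors. For $d\ge2$ we know of no earlier
determination of the rate.

For a general finite group and known isotropic noise, Brunel \cite{Brunel} showed that the
pointwise rates of the MLE are $n^{-1/2}$ and $n^{-1/4}$. The high-noise regime of such
orbit recovery models is studied in \cite{BNR,FLSWX,BBE}. In our setting the covariance is
unknown and the group acts on it too, so the mixture is heteroscedastic. Rates for
heteroscedastic mixtures are obtained over compact parameter classes in
\cite{HoNguyen,Sep}. That uniform rates in mixtures can be much slower than pointwise ones
was established by Heinrich and Kahn \cite{HK}.

Three ideas used below come from earlier work. Belkin and Sinha \cite{BS} applied Hilbert's
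basis theorem and semialgebraic geometry to differences of moments. Doss, Wu, Yang and Zhou
\cite{DWYZ} bounded the local entropy of location mixtures by comparing Hellinger distance
with moments. Recovering the signs of a symmetric matrix along chordless cycles, with long
cycles as the hard instances, is familiar from determinantal point processes
\cite{RKT,UBMR}.

\paragraph{Contributions.}
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item Folded normal (Theorem~\ref{thm:main}, the main result). Let $\Delta_n$ be the
orbit-Hausdorff distance from the set of unconstrained MLEs to the true orbit, in an
affine-invariant metric. For every $d\ge1$,
\[
\sup_{\mu\in\R^d,\ \Sigma\succ0}\E_{\mu,\Sigma}(\Delta_n\wedge1)\asymp n^{-1/(2d+6)},
\]
and no estimator has a better rate. Theorem~\ref{thm:pointwise} gives the rate at each fixed
parameter.
\item Gaussian mixtures (Theorem~\ref{thm:general}). For every finite orthogonal group, with
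mean and covariance unrestricted, the MLE has Hellinger error of order $n^{-1/2}$ with
sub-Gaussian tails, and it attains the minimax orbit-Hausdorff rate.
\item Dimension one (Appendices~\ref{app:lr} and~\ref{app:tie}). We obtain uniformly valid
confidence sets for $|\mu|$, a problem left open in \cite{Mallik}. We also correct two
statements made there. The $n^{1/4}$ limit law at $\mu=0$, proved for known variance, does
not persist when the variance is estimated. Uniqueness of the MLE up to sign holds almost
surely for $n\ge5$, but not on every nondegenerate sample.
\end{enumerate}

\section{Quotient framework and Hellinger geometry}\label{sec:geometry}

This section is deterministic. We compare Hellinger distance, moments and orbit distance on
compact sets, and then remove the compactness. The letters $c,C$ denote positive constants
that may change from line to line.

\subsection{Group actions, orbits, and an affine-invariant metric}

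Let $\Theta$ be the set of pairs $\theta=(\mu,\Sigma)$ with $\mu\in\R^d$ and
$\Sigma\succ0$. Write $\varphi_\theta$ for the $N_d(\mu,\Sigma)$ density and put $o=(0,I)$.
An invertible affine map $Tx=Ax+b$ acts by $T\theta=(A\mu+b,A\Sigma A^\top)$. For a finite
group $G\subset O(d)$ define
\[
f_\theta=f^G_\theta=\frac1{|G|}\sum_{g\in G}\varphi_{g\theta},
\qquad
h(\theta,\theta')=\big\|\sqrt{f_\theta}-\sqrt{f_{\theta'}}\big\|_2 .
\]
Distinct normal densities are linearly independent \cite{YS}, so $f_\theta=f_{\theta'}$
exactly when $\theta$ and $\theta'$ lie in one orbit.

We use Thompson's metric on second moment matrices. Put
\[
S=\Sigma+\mu\mu^\top,\qquad
M_\theta=\begin{pmatrix}1&\mu^\top\\ \mu&S\end{pmatrix},\qquad
\rho(\theta,\theta')=\min\{t\ge0:e^{-t}M_\theta\preceq M_{\theta'}\preceq e^tM_\theta\}.
\]
The orbit distance is $\rho_G(\theta,\theta')=\min_g\rho(\theta,g\theta')$. Affine maps act on
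$M_\theta$ by congruence, so they preserve $\rho$. Closed balls $B(\theta,R)$ are compact. On
compact sets, $\rho$ is comparable to the Euclidean distances $|\theta-\theta'|$ and
$|M_\theta-M_{\theta'}|$. Moving $\theta$ to $o$ therefore shows that, on all of
$\Theta\times\Theta$,
\[
1\wedge\rho(\theta,\theta')\asymp
1\wedge\big(|\Sigma^{-1/2}(\mu'-\mu)|+|\Sigma^{-1/2}\Sigma'\Sigma^{-1/2}-I|\big).
\]
The same reduction, with the formula for the Hellinger affinity of two normal laws, gives
\begin{equation}\label{eq:overlap}
\int\min(\varphi_\theta,\varphi_{\theta'})\to0\qquad\text{as }\rho(\theta,\theta')\to\infty.
\end{equation}

\begin{lemma}[Recentering]\label{lem:recenter}
Let $R>0$ and let $(\theta_\nu)$ be any sequence in $\Theta$. Along a subsequence there are a
subgroup $H\subset G$, a compact set $K$, and invertible affine maps $T_\nu$ commuting with
$H$, such that
\[
B(\theta_\nu,R)\subset T_\nu K,\qquad
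\rho(T_\nu o,gT_\nu o)\to\infty\quad(g\in G\setminus H).
\]
\end{lemma}

\begin{proof}
Pass to a subsequence along which each $\rho(\theta_\nu,g\theta_\nu)$ is either bounded, by
$R'$ say, or tends to infinity. The elements of the first kind form a subgroup $H$, by the
triangle inequality. The average of $M_{g\theta_\nu}$ over $g\in H$ is $M_{\bar\theta_\nu}$
for some $\bar\theta_\nu=(\bar\mu_\nu,\bar\Sigma_\nu)$. This point is fixed by $H$, and
$\rho(\theta_\nu,\bar\theta_\nu)\le R'$. Since $H$ is orthogonal, it commutes with
$\bar\Sigma_\nu$ and with its square root. Take
$T_\nu x=\bar\mu_\nu+\bar\Sigma_\nu^{1/2}x$ and $K=B(o,R+R')$.
\end{proof}

\subsection{Moments and Hellinger distance on compact sets}

The moments $m_\alpha(\theta)=\int y^\alpha f_\theta(y)\,dy$ are polynomials in $\theta$. By
Hilbert's basis theorem there is an integer $p$ such that the differences
$m_\alpha(\theta)-m_\alpha(\theta')$ with $|\alpha|\le p$ generate the same ideal of
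$\R[\theta,\theta']$ as all of them. Fix one $p\ge2$ that serves for every subgroup of $G$,
and let $m(\theta)=m^G(\theta)\in\R^N$ collect the moments of order at most $p$. If
$m(\theta)=m(\theta')$, then all moments agree, and so do the orbits.

\begin{lemma}[Pointwise control by finitely many moments]\label{lem:moments}
For each compact $K\subset\Theta$ there are $c,C$ such that for $\theta,\theta'\in K$ and
$y\in\R^d$,
\begin{equation}\label{eq:pointwise}
\big|\sqrt{f_\theta(y)}-\sqrt{f_{\theta'}(y)}\big|+|f_\theta(y)-f_{\theta'}(y)|
\le Ce^{-c|y|^2}|m(\theta)-m(\theta')|.
\end{equation}
Moreover, on $K\times K$,
\begin{equation}\label{eq:equiv}
h(\theta,\theta')\asymp\|f_\theta-f_{\theta'}\|_1\asymp|m(\theta)-m(\theta')|.
\end{equation}
\end{lemma}

\begin{proof}
On $K$ we have $f_\theta(y)\le Ce^{-c|y|^2}$, so \eqref{eq:pointwise} holds near any pair of
points in different orbits. By compactness and invariance, it remains to prove it near a pair
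$(\theta_*,\theta_*)$.

Extend $\varphi_\theta(y)$ holomorphically in $\theta$ to a small complex polydisc $U$ centered
at $\theta_*$, on which $\operatorname{Re}\Sigma\succeq cI$. The function
$\log\varphi_\theta-\log\varphi_{\theta_*}$ is a quadratic polynomial in $y$ whose coefficients
vanish at $\theta_*$. After shrinking $U$ we therefore have, for all $y$,
\begin{equation}\label{eq:powers}
|f_\theta|\le Cf_{\theta_*}^{9/10}\quad(\theta\in U),\qquad
f_\theta\ge cf_{\theta_*}^{11/10}\quad(\theta\in U\text{ real}).
\end{equation}

Let $J$ be the ideal generated by $m_\alpha(\theta)-m_\alpha(\theta')$, $|\alpha|\le p$, in the
algebra $\mathcal O$ of holomorphic functions on $U\times U$. We use Cartan's theorem that a
finitely generated ideal of holomorphic functions on a polydisc is closed under locally
uniform convergence \cite[Chapters VI--VII]{Hormander}. For $t\in\R^d$, the difference of
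characteristic functions
\[
\hat f_\theta(t)-\hat f_{\theta'}(t)
=\sum_\alpha\frac{(it)^\alpha}{\alpha!}\{m_\alpha(\theta)-m_\alpha(\theta')\}
\]
is a locally uniformly convergent series of elements of $J$, so it lies in $J$. The Fourier
inversion integral converges uniformly on $U\times U$ and is a limit of Riemann sums. Hence
$f_\theta(y)-f_{\theta'}(y)$ lies in $J$ for each $y$.

The map $(a_\alpha)\mapsto\sum a_\alpha\{m_\alpha(\theta)-m_\alpha(\theta')\}$ is a continuous
surjection $\mathcal O^N\to J$ of Fr\'echet spaces, so it is open. Thus, for a smaller closed
polydisc $U_0\subset U$ centered at $\theta_*$, every $u\in J$ has a representation with
$\sup_{U_0\times U_0}|a_\alpha|\le C\sup_{U\times U}|u|$, where $C$ does not depend on $u$. By
\eqref{eq:powers},
\[
|f_\theta(y)-f_{\theta'}(y)|\le Cf_{\theta_*}(y)^{9/10}|m(\theta)-m(\theta')|
\qquad(\theta,\theta'\in U_0).
\]
For real parameters, divide by $\sqrt{f_\theta}+\sqrt{f_{\theta'}}\ge cf_{\theta_*}^{11/20}$ to
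bound the difference of square roots. This proves \eqref{eq:pointwise}.

It follows that $\|f_\theta-f_{\theta'}\|_1\le2h\le C|m(\theta)-m(\theta')|$. Conversely, split
the moment integrals at a large fixed radius and use \eqref{eq:pointwise} outside it. This gives
$|m(\theta)-m(\theta')|\le C\|f_\theta-f_{\theta'}\|_1+\frac12|m(\theta)-m(\theta')|$, and
\eqref{eq:equiv} follows.
\end{proof}

\begin{lemma}[The exponent of a group]\label{lem:kappa}
There is a positive rational number $\kappa=\kappa(G)$ with the following properties, which
determine it.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item For every compact $K$, $\rho_G^\kappa\le C_Kh$ on $K\times K$.
\item Some compact set contains, for every small $\delta>0$, two points with $h\le\delta$ and
$\rho_G\ge c\delta^{1/\kappa}$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $R\ge2$ let $K_R=\{\theta:R^{-1}I\preceq M_\theta\preceq RI\}$ and
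\[
w_R(\delta)=\max\Big\{\min_g|\theta-g\theta'|:\ \theta,\theta'\in K_R,\
|m(\theta)-m(\theta')|\le\delta\Big\}.
\]
This is positive for $\delta>0$, and tends to zero with $\delta$ because $m$ separates orbits.
By the Tarski--Seidenberg theorem \cite{BCR}, it is semialgebraic in $(R,\delta)$. Hence the
graph of $w_R$ lies on a plane algebraic curve whose degree is bounded independently of $R$.
Puiseux's theorem gives $w_R(\delta)\sim c_R\delta^{1/\kappa_R}$ with $c_R>0$. The rational
number $\kappa_R>0$ is read from an edge of the Newton polygon of the curve, so it takes only
finitely many values. Let $\kappa$ be the largest and apply \eqref{eq:equiv}.
\end{proof}

\subsection{From compact sets to the full space}

\begin{proposition}[Uniform local geometry]\label{prop:uniform}
For each $R>0$ there is $C=C(G,R)$ with the following property. For every $\theta_0\in\Theta$
there are a map $\Phi:B(\theta_0,R)\to\R^N$ and a function $F$ with $\|F\|_2\le C$, such that
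for $\theta,\theta'\in B(\theta_0,R)$,
\begin{align}
\big|\sqrt{f_\theta}-\sqrt{f_{\theta'}}\big|&\le F\,|\Phi(\theta)-\Phi(\theta')|,\label{eq:u1}\\
|\Phi(\theta)-\Phi(\theta')|&\le Ch(\theta,\theta'),\label{eq:u2}\\
\rho_G(\theta,\theta')^\kappa&\le Ch(\theta,\theta').\label{eq:u3}
\end{align}
\end{proposition}

\begin{proof}
It suffices to show that any sequence of centers $\theta_\nu$ has a subsequence along which one
constant works. Take $H,K,T_\nu$ from Lemma~\ref{lem:recenter}. Write
$\theta=T_\nu\vartheta$ and $\theta'=T_\nu\vartheta'$ with $\vartheta,\vartheta'\in K$, and put
\[
\Phi(\theta)=m^H(\vartheta),\qquad \delta=|m^H(\vartheta)-m^H(\vartheta')|.
\]
Since $T_\nu$ commutes with $H$, the law $f^H_\theta$ is the image of $f^H_\vartheta$ under
$T_\nu$. Lemma~\ref{lem:moments}, applied to $H$, gives a fixed $\omega=(0,sI)$ such that
\begin{equation}\label{eq:Hbounds}
\Big|\sqrt{f^H_\theta}-\sqrt{f^H_{\theta'}}\Big|^2\le C\delta^2\varphi_{T_\nu\omega},\qquad
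|f^H_\theta-f^H_{\theta'}|\le C\delta\varphi_{T_\nu\omega},\qquad
\|f^H_\theta-f^H_{\theta'}\|_1\ge c\delta .
\end{equation}

\emph{Step 1: the envelope.}
Let $g_1,\dots,g_r$ represent the left cosets of $H$, so that
$f_\theta(y)=r^{-1}\sum_jf^H_\theta(g_j^{-1}y)$. The triangle inequality in $\R^r$ and
\eqref{eq:Hbounds} give \eqref{eq:u1}, on all of $T_\nu K$ and for every $\nu$, with
$F^2=Cr^{-1}\sum_j\varphi_{g_jT_\nu\omega}$.

\emph{Step 2: different cosets do not cancel.}
Put $u_j(y)=(f^H_\theta-f^H_{\theta'})(g_j^{-1}y)$. Isolating the term of largest absolute
value shows that
\[
\Big|\sum_ju_j\Big|\ge\sum_j|u_j|-2\sum_{i<j}\min(|u_i|,|u_j|).
\]
For $i\ne j$ we have $\rho(g_iT_\nu\omega,g_jT_\nu\omega)\to\infty$. By \eqref{eq:overlap} and
\eqref{eq:Hbounds},
$2h(\theta,\theta')\ge\|f_\theta-f_{\theta'}\|_1\ge(c-o(1))\delta$, uniformly in
$\vartheta,\vartheta'$. This is \eqref{eq:u2} for large $\nu$.

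\emph{Step 3: transfer of the H\"older bound.}
Fix one of the maps, $T=T_{\nu_0}$, with $\nu_0$ so large that
$\rho(T\vartheta,gT\vartheta')>\operatorname{diam}K$ for all $\vartheta,\vartheta'\in K$ and
$g\notin H$. Then $\rho_G(T\vartheta,T\vartheta')=\rho_H(\vartheta,\vartheta')$. Apply
Lemma~\ref{lem:kappa}(a) on the fixed compact set $TK$, then Step~1 at $\nu_0$, and then Step~2
at $\nu$:
\[
\rho_G(\theta,\theta')^\kappa\le\rho_H(\vartheta,\vartheta')^\kappa
=\rho_G(T\vartheta,T\vartheta')^\kappa
\le Ch(T\vartheta,T\vartheta')\le C\delta\le Ch(\theta,\theta').\qedhere
\]
\end{proof}

\section{Group-invariant Gaussian mixtures: existence and uniform rates}\label{sec:mixtures}

\subsection{Model and criteria}

Let $Y_1,Y_2,\dots$ be i.i.d.\ with density $f_{\theta_0}$, and define
\[
\ell_n(\theta)=\sum_{i=1}^n\log f_\theta(Y_i),\qquad
\widehat\Theta_n=\arg\max_{\theta\in\Theta}\ell_n(\theta),\qquad
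\Delta_n=\sup_{\theta\in\widehat\Theta_n}\rho_G(\theta,\theta_0).
\]
Thus $\Delta_n$ is the Hausdorff distance in $\Theta/G$ between the maximizers and the true
orbit. Our bounds apply to the larger set
$\mathcal L_n=\{\theta:\ell_n(\theta)\ge\ell_n(\theta_0)\}$.

\subsection{Existence and uniqueness}

The uniqueness argument below combines differentiation in the data, as in Cox \cite{Cox}, with
a dimension count of the kind used by Sontag \cite{Sontag}.

\begin{proposition}[Existence and almost sure uniqueness]\label{prop:exist}
If $n\le d$, the likelihood is unbounded. If $n\ge d+1$, then almost surely
$\widehat\Theta_n$ is nonempty and compact. If $n>d(d+3)$, it is almost surely a single orbit.
\end{proposition}

\begin{proof}
The likelihood is an average of ordinary normal likelihoods:
\[
e^{\ell_n(\theta)}=|G|^{-n}\sum_{g_1,\dots,g_n}\prod_i\varphi_\theta(g_iY_i).
\]
For $n\le d$ each term is unbounded. For $n\ge d+1$, the samples for which every tuple
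$(g_iY_i)_i$ affinely spans $\R^d$ form an open set of full measure. On this set each term tends
to zero as $\theta$ leaves compact sets, locally uniformly in the sample. So maximizers exist,
and locally they stay in a compact set.

In particular, $\max_\theta\ell_n$ is locally Lipschitz in the sample, hence differentiable
almost everywhere. At a point of differentiability $(y_1,\dots,y_n)$, its gradient equals the
gradient of $\ell_n(\theta)$ in the sample for every maximizer $\theta$. Two maximizers therefore
satisfy $D(\theta,\theta',y_i)=0$ for all $i$, where
$D=|\nabla_y\log f_\theta-\nabla_y\log f_{\theta'}|^2$.

If their orbits differ, $D$ is a nonzero analytic function of $y$. Hence there are multi-indices
$\alpha_i$ with $\partial_y^{\alpha_i}D=0$ and $\nabla_y\partial_y^{\alpha_i}D\ne0$ at
$(\theta,\theta',y_i)$. For each of the countably many choices of $(\alpha_i)$, these conditions
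define a submanifold of $\Theta^2\times\R^{nd}$ of codimension $n$. Its dimension is
$d(d+3)+nd-n<nd$, so its projection to $\R^{nd}$ is a null set.
\end{proof}

\subsection{Uniform localization}

All components of $f_\theta$ have the same covariance determinant. This plays the role of
Hathaway's ratio constraint \cite{Hathaway} and prevents variance collapse.

\begin{lemma}[Localization]\label{lem:local}
There are $R,c,C$ depending only on $G$ such that, for all $n$ and $\theta_0$,
\[
\Pp_{\theta_0}\Big(\sup_{\theta\in\mathcal L_n}\rho_G(\theta,\theta_0)>R\Big)\le Ce^{-cn}.
\]
\end{lemma}

\begin{proof}
Since $f_\theta(gy)=f_\theta(y)$, we may take $Y_i=T\xi_i$, where $To=\theta_0$ and the $\xi_i$
are standard normal. Put $k=|G|$ and $z_i=(1,\xi_i)\in\R^{d+1}$. Choose $a>0$ such that
$\Pp(|u^\top z_1|\le a)\le1/(4k)$ for all unit vectors $u$. Slabs form a Vapnik--Chervonenkis
class. So, outside an event of probability $Ce^{-cn}$, each slab $\{|u^\top z|\le a\}$ contains
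at most $n/(2k)$ of the $z_i$, and also $\sum_i|\xi_i|^2\le2dn$. With $b=a^2/(2k)$ we then have
\begin{equation}\label{eq:spread}
\sum_{i\in A}z_iz_i^\top\succeq bnI\qquad\text{whenever }|A|\ge n/k.
\end{equation}

Given $\theta$, write $T^{-1}g\theta=(v_g,\Gamma_g)$. The determinant of $\Gamma_g$ does not
depend on $g$. From $f_\theta\le\max_g\varphi_{g\theta}$ and
$f_{\theta_0}\ge\varphi_{\theta_0}/k$ we obtain
\[
\frac2n\{\ell_n(\theta)-\ell_n(\theta_0)\}
\le2\log k+2d-\log\det\Gamma_g-\frac1n\sum_i\min_{g'}|\Gamma_{g'}^{-1/2}(\xi_i-v_{g'})|^2 .
\]
Some $g$ attains the minimum for at least $n/k$ indices. For this $g$, \eqref{eq:spread} bounds
the right side by
\[
2\log k+2d-\log\det\Gamma_g-b\big(\tr\Gamma_g^{-1}+v_g^\top\Gamma_g^{-1}v_g\big).
\]
This is nonnegative only when $(v_g,\Gamma_g)$ lies in a fixed compact subset of $\Theta$.
Finally, $\rho(g\theta,\theta_0)=\rho((v_g,\Gamma_g),o)$.
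\end{proof}

\subsection{Orbit-Hausdorff rates on the full space}

We use the following form of \cite[Theorem 7.4]{vdG}. Let $\mathcal F$ be a class of densities
containing the true density $f_0$. Suppose that, for all $0<u\le\delta$, the set
$\{\sqrt f:f\in\mathcal F,\ h(f,f_0)\le\delta\}$ is covered by $(A\delta/u)^N$ brackets of
$L^2$-width $u$. Then, with $C=C(A,N)$,
\begin{equation}\label{eq:vdg}
\Pp\big(\exists f\in\mathcal F:\ \ell_n(f)\ge\ell_n(f_0),\ nh^2(f,f_0)>x\big)\le Ce^{-x/C}.
\end{equation}
The theorem is stated there for a maximizer, but its proof uses only
$\ell_n(f)\ge\ell_n(f_0)$. Its entropy condition concerns $\bar f=(f+f_0)/2$. That condition
follows from ours, with an entropy integral of order $\delta$, because
$h(f,f_0)\le4h(\bar f,f_0)$ and $\sqrt{\bar f}$ is an increasing $1$-Lipschitz function of
$\sqrt f$.

\begin{theorem}[Uniform rates for the unconstrained MLE]\label{thm:general}
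Let $G\subset O(d)$ be finite and $\kappa=\kappa(G)$. There are $c,C$ depending only on $G$ such
that, for all $n\ge d+1$ and all $\theta_0\in\Theta$,
\begin{align}
\Pp_{\theta_0}\Big(\sup_{\theta\in\mathcal L_n}h^2(\theta,\theta_0)>x/n\Big)
&\le Ce^{-x/C}\qquad(x>0),\label{eq:hell}\\
\Pp_{\theta_0}\Big(\sup_{\theta\in\mathcal L_n}\rho_G(\theta,\theta_0)>(x/n)^{1/(2\kappa)}\Big)
&\le Ce^{-x/C}\qquad(0<x\le n).\label{eq:orbit}
\end{align}
In particular, $\Delta_n\to0$ almost surely and
$\E_{\theta_0}(\Delta_n\wedge1)\le Cn^{-1/(2\kappa)}$. Conversely, every estimator
$\tilde\theta_n$ satisfies
\[
\sup_{\theta\in\Theta}\E_\theta\{\rho_G(\tilde\theta_n,\theta)\wedge1\}\ge cn^{-1/(2\kappa)}.
\]
\end{theorem}

\begin{proof}
Take $R$ from Lemma~\ref{lem:local} and let
$\mathcal F=\{f_\theta:\theta\in B(\theta_0,R)\}$. By \eqref{eq:u2}, $\Phi$ maps the parameters
within Hellinger distance $\delta$ of $\theta_0$ into a ball of radius $C\delta$ in $\R^N$. For
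$\eta=u/(2C)$, the image has an $\eta$-net $\{\Phi(\theta_j)\}$ with at most $(A\delta/u)^N$
points, where $A$ depends only on $G$. By \eqref{eq:u1}, the functions
$(\sqrt{f_{\theta_j}}\pm\eta F)_+$ form the required brackets. So \eqref{eq:vdg} applies.

Together with Lemma~\ref{lem:local} and \eqref{eq:u3}, this bounds both probabilities by
$Ce^{-x/C}+Ce^{-cn}$. The second term can be absorbed into the first when $x\le2n$. For $x>2n$
the event in \eqref{eq:hell} is empty. The Borel--Cantelli lemma and integration of
\eqref{eq:orbit} give the two consequences.

For the converse, take the pair in Lemma~\ref{lem:kappa}(b) with $\delta=c_0n^{-1/2}$, where
$c_0\le1/2$ is small. The laws of the two samples have total variation distance at most
$\sqrt n\,\delta\le1/2$. Under one of them, with probability at least $1/4$, the estimator errs
by at least half the orbit distance between the two points.
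\end{proof}

\section{Folded normal model: cycle geometry and exact rates}\label{sec:folded}

\subsection{Model, symmetry, and observable polynomials}

From now on $G=\{\pm1\}^d$ acts by changing the signs of coordinates. If
$X\sim N_d(\mu,\Sigma)$, then $(|X_1|,\dots,|X_d|)$ has density $2^df_\theta$ on the positive
orthant. Attaching independent random signs produces an observation from $f_\theta$. The two
experiments are thus equivalent and have the same MLEs. It remains to compute $\kappa(G)$.

Call a function of $\theta$ \emph{observable} if it is a polynomial in the moments of
$(X_1^2,\dots,X_d^2)$. These are moments of $f_\theta$. By the Cauchy--Schwarz inequality, an
observable $P$ satisfies
\begin{equation}\label{eq:obs}
|P(\theta)-P(\theta')|\le C_Kh(\theta,\theta')\qquad(\theta,\theta'\in K,\ K\text{ compact}).
\end{equation}

We need two families of observables. For a pair $e=ij$ write $\Sigma_e=\Sigma_{ij}$. For
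$V\subset\{1,\dots,d\}$ with $|V|\ge3$, define
\[
\mathsf C_V=\sum_\gamma\Big\{\prod_{e\in\gamma}\Sigma_e
+\sum_{ij\in\gamma}\mu_i\mu_j\prod_{e\in\gamma,\ e\ne ij}\Sigma_e\Big\},
\]
where $\gamma$ runs over the undirected cycles that visit each vertex of $V$ once. Next, give a
path $(a,j_1,\dots,j_k)$ the weight
$\Sigma_{aj_1}\Sigma_{j_1j_2}\cdots\Sigma_{j_{k-1}j_k}\mu_{j_k}$, and give the trivial path $(a)$
the weight $\mu_a$. For $a\notin W$, consider the ordered quadruples of paths from $a$ whose
remaining vertices together list each element of $W$ exactly once. Let $\mathsf Q_{a,W}$ be the
sum, over these quadruples, of the product of the four weights. For example,
\[
\mathsf Q_{a,\varnothing}=\mu_a^4,\qquad \mathsf Q_{a,\{b\}}=4\mu_a^3\mu_b\Sigma_{ab}.
\]

\begin{lemma}[Cycles and quadruples of paths]\label{lem:obs}
The functions $\Sigma_{ii}+\mu_i^2$, $\Sigma_{ij}^2+2\mu_i\mu_j\Sigma_{ij}$, $\mathsf C_V$ and
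$\mathsf Q_{a,W}$ are observable.
\end{lemma}

\begin{proof}
The first two are $\E X_i^2$ and $\frac12\operatorname{Cov}(X_i^2,X_j^2)$. For small
$t\in\R^d$ put $D_t=\operatorname{diag}(t)$. Gaussian integration gives
\[
\log\E e^{X^\top D_tX/2}
=\frac12\sum_{r\ge1}\Big\{\frac1r\tr(D_t\Sigma)^r+\mu^\top(D_t\Sigma)^{r-1}D_t\mu\Big\}.
\]
The Taylor coefficients of the left side are observable, and the coefficient of
$\prod_{j\in V}t_j$ on the right is $\mathsf C_V$.

Now reweight the law of $X$ by $e^{x^\top D_tx/2}$ and normalize, writing $\E_t$ for the new
expectation. The new law is normal with mean $\mu(t)=\sum_{k\ge0}(\Sigma D_t)^k\mu$. The formulas
for the second and fourth moments of a normal variable give
\[
\mu_a(t)^4=\tfrac12\{3(\E_tX_a^2)^2-\E_tX_a^4\}.
\]
The Taylor coefficients of the right side are observable, and the coefficient of
$\prod_{j\in W}t_j$ on the left is $\mathsf Q_{a,W}$.
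\end{proof}

\subsection{Recovering the signs}

\begin{proposition}[Inverse inequality]\label{prop:inverse}
For every compact $K\subset\Theta$, $\rho_G^{\,d+3}\le C_Kh$ on $K\times K$.
\end{proposition}

\begin{proof}
Otherwise there are sequences $\theta,\theta'$ in $K$, whose index we suppress, such that
\begin{equation}\label{eq:contra}
\rho_G(\theta,\theta')/\eps\to\infty,\qquad\text{where }\eps=h(\theta,\theta')^{1/(d+3)}>0.
\end{equation}
Then $\eps\to0$, and by \eqref{eq:obs} every observable differs by $O(\eps^{d+3})$ between
$\theta$ and $\theta'$. We may take $K$ to be $G$-invariant and all $\mu_i,\mu_i'$ to be
nonnegative. Write $x\gg y$ for $|x|/|y|\to\infty$. Pass to a subsequence along which the signs
of the entries and the ordering of the $\mu_i$ are constant, and each of the finitely many ratios
considered below either stays bounded or tends to infinity. Let
\[
L=\{i:\mu_i\gg\eps\}.
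\]

\emph{Step 1: magnitudes.}
We have $\mu_i^4-\mu_i'^4=O(\eps^{d+3})=O(\eps^4)$, and $\Sigma_{ii}+\mu_i^2$ is observable. Hence
\begin{equation}\label{eq:diag}
\mu_i-\mu_i'=O(\eps),\qquad\Sigma_{ii}-\Sigma'_{ii}=O(\eps).
\end{equation}
For $d=1$ this contradicts \eqref{eq:contra}, so let $d\ge2$. For $i\in L$, dividing
$\mu_i^4-\mu_i'^4=O(\eps^5)$ by $\mu_i^4$ gives $\mu_i'/\mu_i=1+o(\eps)$. Dividing the difference
of the two values of $\mathsf Q_{a,\{b\}}$ by $4\mu_a^3\mu_b$ then gives
\begin{equation}\label{eq:inL}
\Sigma_{ab}-\Sigma'_{ab}=o(\eps)\qquad(a,b\in L,\ a\ne b).
\end{equation}
If $\{i,j\}\not\subset L$, then $\mu_i\mu_j$ and $\mu_i'\mu_j'$ are $O(\eps)$. Since
$(\Sigma_{ij}+\mu_i\mu_j)^2-\mu_i^2\mu_j^2$ is observable, we get
$S_{ij}^2-S_{ij}'^2=O(\eps^2)$, and so
\begin{equation}\label{eq:outL}
|\Sigma_{ij}|-|\Sigma'_{ij}|=O(\eps)\qquad(\{i,j\}\not\subset L).
\end{equation}
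By \eqref{eq:diag}--\eqref{eq:outL}, the comparisons of orders of magnitude made below for
$\theta$ also hold for $\theta'$.

\emph{Step 2: a signed graph.}
Form a graph on $\{1,\dots,d\}$ as follows. Join any two vertices of $L$ by an edge of sign $+1$.
Join any other pair $ij$ if $\Sigma_{ij}\gg\eps$, and give this edge the sign of
$\Sigma_{ij}\Sigma'_{ij}$.

Suppose the product of the signs around every cycle is $+1$. Then there is $g\in G$ such that
each edge $ij$ has sign $g_ig_j$. This $g$ is constant on $L$, and after replacing it by $-g$ if
necessary it equals $+1$ there. Now \eqref{eq:diag}--\eqref{eq:outL} give
$\theta-g\theta'=O(\eps)$, contrary to \eqref{eq:contra}.

So there is a negative cycle. Let $\gamma$ be a shortest one, with vertex set $V$ and length $r$,
where $3\le r\le d$. It has no chord, since a chord would split it into two shorter cycles, one
of them negative. It has at most two vertices in $L$, since three would force it to be a triangle
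inside $L$. If it has two, they are adjacent on $\gamma$; call them $a,b$, with
$\mu_b\le\mu_a$. Every pair $ij$ in $V$ that is not an edge of $\gamma$ satisfies
\begin{equation}\label{eq:chords}
\Sigma_{ij}=O(\eps),\qquad\mu_i\mu_j=O(\eps).
\end{equation}
In each of the two cases below we show that $\gamma$ is positive, a contradiction.

\emph{Step 3: either $|V\cap L|\le1$, or $V\cap L=\{a,b\}$ and $\Sigma_{ab}\gg\mu_b$.}
Here every edge $ij$ of $\gamma$ has $\Sigma_{ij}\gg\eps$ and $\mu_i\mu_j=o(|\Sigma_{ij}|)$. Its
sign is that of $\Sigma_{ij}\Sigma'_{ij}$; for the edge $ab$ this follows from \eqref{eq:inL}.
Each monomial of $\mathsf C_V$ is a product of $r$ factors, $\Sigma_{ij}$ or $\mu_i\mu_j$,
attached to distinct pairs. Match the pairs outside $\gamma$ with the unused edges of $\gamma$,
and apply \eqref{eq:chords}. This shows that
\[
\mathsf C_V(\theta)=(1+o(1))\prod_{e\in\gamma}\Sigma_e,\qquad
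\mathsf C_V(\theta')=(1+o(1))\prod_{e\in\gamma}\Sigma'_e .
\]
Both values are $\gg\eps^r$, while their difference is $O(\eps^{d+3})$. So the two products have
the same sign, and $\gamma$ is positive.

\emph{Step 4: $V\cap L=\{a,b\}$ and $\Sigma_{ab}=O(\mu_b)$.}
Removing the edge $ab$ from $\gamma$ leaves a path $\pi$ from $a$ to $b$ with $r-1\ge2$ edges.
Its edges have $\Sigma_e\gg\eps$, and its interior vertices have means $O(\eps)$. Put
$\Pi=\prod_{e\in\pi}\Sigma_e$. We claim that
\begin{equation}\label{eq:claim}
\mathsf Q_{a,V\setminus\{a\}}(\theta)=(4+o(1))\,\mu_a^3\mu_b\,\Pi .
\end{equation}
Each term of this sum is a product of four means and of $r-1$ covariances attached to distinct
pairs. Four terms consist of $\pi$ and three trivial paths, and each of these equals
$\mu_a^3\mu_b\Pi$. They are the only terms that use all the edges of $\pi$.

Consider another term that does not use the pair $ab$. At least one edge of $\pi$ has been
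replaced by a pair satisfying \eqref{eq:chords}, so its covariances have product $o(|\Pi|)$. At
least one of its paths ends at a vertex other than $a$, so its means have product
$O(\mu_a^3\mu_b)$.

Consider finally a term that uses $ab$. Its other $r-2$ covariances have product $o(|\Pi|/\eps)$.
The vertex $b$ comes directly after $a$ on its path. Hence any of the four paths that contains an
interior vertex of $\pi$ also ends at one, and the means have product $O(\mu_a^3\eps)$. Since
$\Sigma_{ab}=O(\mu_b)$, the term is $o(\mu_a^3\mu_b|\Pi|)$.

This proves \eqref{eq:claim}, and the same formula holds at $\theta'$ with
$\Pi'=\prod_{e\in\pi}\Sigma'_e$. Both values are $\gg\eps^{r+3}\ge\eps^{d+3}$, while their
difference is $O(\eps^{d+3})$. So $\Pi$ and $\Pi'$ have the same sign. The edge $ab$ has sign
$+1$, and therefore $\gamma$ is positive.
\end{proof}

\begin{proposition}[A least favorable pair]\label{prop:pair}
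For small $\eps>0$ there are $\theta_+,\theta_-$, tending to $o$ as $\eps\to0$, with
$\rho_G(\theta_+,\theta_-)\ge c\eps$ and $h(\theta_+,\theta_-)\le C\eps^{d+3}$.
\end{proposition}

\begin{proof}
Use the coordinates $(\mu,S)$. Since $-I\in G$, the moment generating function of $f_\theta$ is
the average over $G$ of the function
\[
t\longmapsto e^{t^\top St/2}\,\psi(\mu^\top t),\qquad
\psi(x)=e^{-x^2/2}\cosh x=1-\frac{x^4}{12}+\cdots .
\]
So each moment is a polynomial in $(\mu,S)$ in which every monomial involving $\mu$ has degree at
least four in $\mu$. Each of its monomials is $G$-invariant, because $G$ acts on monomials by
signs.

For $d=1$ take $S=1$, $\mu_+=\eps$ and $\mu_-=0$. The moments differ by $O(\eps^4)$, and
\eqref{eq:equiv} gives the result.

For $d\ge2$ take $\mu_\pm=\eps(e_1\pm e_d)$ and a common tridiagonal matrix $S$, with $S_{jj}=1$
and $S_{j,j+1}=\eps$. A monomial that takes different values at the two points contains an odd
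power of $\mu_d$. Changing the signs of coordinates $j+1,\dots,d$ affects only $\mu_d$ and
$S_{j,j+1}$ among the nonzero variables. By invariance, the monomial must contain $S_{j,j+1}$ for
each $j<d$. It is therefore $O(\eps^{4+(d-1)})$, and \eqref{eq:equiv} gives the bound on $h$.

Finally, if $g\ne\pm I$, some entry $S_{j,j+1}$ differs by $2\eps$ between $\theta_+$ and
$g\theta_-$. If $g=\pm I$, their means differ by $2\eps$.
\end{proof}

\subsection{Uniform and pointwise orbit-Hausdorff rates}

\begin{theorem}[Minimax rate of the folded normal MLE]\label{thm:main}
For each $d\ge1$ there are $c,C>0$ such that the following hold in the $d$-variate folded normal
model for all $n\ge d+1$. The unconstrained MLE exists almost surely, and
\[
\sup_{\theta_0\in\Theta}\Pp_{\theta_0}\Big(\Delta_n>(x/n)^{1/(2d+6)}\Big)\le Ce^{-x/C}
\qquad(0<x\le n).
\]
Moreover, with the infimum taken over all estimators,
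\[
\sup_{\theta_0\in\Theta}\E_{\theta_0}(\Delta_n\wedge1)\le Cn^{-1/(2d+6)},\qquad
\inf_{\tilde\theta_n}\sup_{\theta_0\in\Theta}
\E_{\theta_0}\{\rho_G(\tilde\theta_n,\theta_0)\wedge1\}\ge cn^{-1/(2d+6)}.
\]
\end{theorem}

\begin{proof}
Proposition~\ref{prop:inverse} and Lemma~\ref{lem:kappa}(b) give $\kappa\le d+3$.
Proposition~\ref{prop:pair} and Lemma~\ref{lem:kappa}(a) give $\kappa\ge d+3$. Now apply
Proposition~\ref{prop:exist} and Theorem~\ref{thm:general}.
\end{proof}

At a fixed parameter the exponent does not depend on $d$. Note that the stabilizer of $\theta_0$
is nontrivial exactly when some nonempty set $A$ of coordinates has mean zero and is independent
of the other coordinates.

\begin{theorem}[Pointwise dichotomy]\label{thm:pointwise}
Fix $\theta_0\in\Theta$.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item If its stabilizer is trivial, then $\Delta_n=O_p(n^{-1/2})$.
\item Otherwise $\Delta_n=O_p(n^{-1/8})$, and
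$\liminf_n\Pp_{\theta_0}(\Delta_n>xn^{-1/8})>0$ for every $x>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:general}, the upper bounds follow once $|\theta-\theta_0|$ is bounded near
$\theta_0$ by $Ch$ and by $Ch^{1/4}$, respectively.

(i) A directional derivative of $f_\theta$ at $\theta_0$ has the form
$\sum_gq_g\varphi_{g\theta_0}$, with polynomials $q_g$ that are nonzero if the direction is. On a
generic line through the origin, the $q_g$ remain nonzero and no two of the quadratics
$\log\varphi_{g\theta_0}$ differ by a constant. One term then dominates at infinity, so the sum
is not zero. Thus the smooth map $\theta\mapsto f_\theta\in L^1$ has an injective derivative at
$\theta_0$, and $|\theta-\theta_0|\le Ch$ nearby.

(ii) Since $\mu_i^4$ is observable, $\mu_i^2$ changes by $O(h^{1/2})$. Since
$S_{ij}^2-\mu_i^2\mu_j^2$ is observable, the same is true of $S_{ij}^2$. Hence the absolute value
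of each entry of $M_\theta$ changes by $O(h^{1/4})$. Near $\theta_0$ the nonzero entries keep
their signs, so $|M_\theta-M_{\theta_0}|\le Ch^{1/4}$.

For the last assertion, choose $a\in A$ and put
$\theta_s=(\mu_0+se_a,\Sigma_0-s^2e_ae_a^\top)$. Changing the signs in $A$ sends $\theta_s$ to
$\theta_{-s}$. The density $q_s=(\varphi_{\theta_s}+\varphi_{\theta_{-s}})/2$ has the moment
generating function of $\varphi_{\theta_0}$ multiplied by $\psi(st_a)$. So the map
$s\mapsto q_s/\varphi_{\theta_0}\in L^2(\varphi_{\theta_0})$, which is smooth near zero, has
vanishing first three derivatives there. Averaging over $G$ can only decrease the
$\chi^2$-divergence, so $\chi^2(f_{\theta_s},f_{\theta_0})\le Cs^8$.

Take $s=zn^{-1/8}$. For large $n$, every event $E$ then satisfies
$\Pp_{\theta_s}(E)^2\le e^{Cz^8}\Pp_{\theta_0}(E)$. By Theorem~\ref{thm:general} and
\eqref{eq:obs}, with $\Pp_{\theta_s}$-probability at least $1/2$ every maximizer has
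$\mu_a^4\ge(z^4-C_1)n^{-1/2}$, where $C_1$ does not depend on $z$. Since $\mu_{0a}=0$, this event
implies $\Delta_n>xn^{-1/8}$ if $z$ is large enough.
\end{proof}

\section{Discussion and further directions}

\subsection{Summary of contributions}

Orbit-Hausdorff consistency of the folded normal MLE holds in every dimension, almost surely, and
with a bound that is uniform over the full parameter space. The exponent $d+3$ has two sources.
An unknown covariance absorbs the second-order effect of a small mean, so the mean first appears
at order four. The relative sign of two means may then have to be carried along a path of $d-1$
weak correlations.

\subsection{Limitations and future work}

Our constants are not explicit, and we have not studied their growth with $d$. We have computed
$\kappa(G)$ only for the group of all sign changes. The group of coordinate permutations, for
which one observes the order statistics of a normal vector, is a natural next case. The results
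concern global maximizers and give no algorithm for finding them. Finally, the localization
argument uses the common determinant of the components, so it does not cover the mixtures with
free weights and variances that are also treated in \cite{Mallik}.

\appendix

\section{Limit laws and uniform confidence sets in dimension one}\label{app:lr}

Let $d=1$ and $\Sigma=\sigma^2$. For $r\ge0$ define
\[
\Lambda_n(r)=2\Big\{\max_{\mu,\sigma}\ell_n(\mu,\sigma^2)-\max_\sigma\ell_n(r,\sigma^2)\Big\}.
\]
Reparametrization at a point of singular information is developed in \cite{RCBR}, and uniform
coverage in one-parameter models with zero information is studied in \cite{Bottai}. Here
Theorem~\ref{thm:general} supplies the localization that such an argument needs along arbitrary
parameter sequences.

\begin{theorem}[Uniform likelihood ratio inference]\label{thm:lr}
Let the true parameters $(\mu_n,\sigma_n^2)$ satisfy
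$\sqrt{n/6}\,(\mu_n/\sigma_n)^4\to\tau\in[0,\infty]$, and let $Z\sim N(0,1)$. Then
\[
\Lambda_n(|\mu_n|)\dto Z^2-\min(Z+\tau,0)^2 .
\]
If $\tau<\infty$, then also $\sqrt{n/6}\,(\hat\mu_n/\sigma_n)^4\dto(Z+\tau)_+$. If $q$ is the
$1-\alpha$ quantile of $\chi^2_1$, then
\[
\lim_{n\to\infty}\ \inf_{\mu\in\R,\ \sigma>0}\Pp_{\mu,\sigma^2}\{\Lambda_n(|\mu|)\le q\}=1-\alpha .
\]
\end{theorem}

In particular, $n^{1/8}|\hat\mu_n|\dto\sigma_0(\sqrt6\,Z_+)^{1/4}$ when $\mu_0=0$.

\begin{proof}
By equivariance take $\sigma_n=1$, and restrict all means to be nonnegative. Passing to
subsequences, assume that $\mu_n$ converges in $[0,\infty]$.

\emph{Step 1: coordinates.}
If $\mu_n\to0$, put $u=\mu^2$, $s=\mu^2+\sigma^2$, $\zeta=(u,s)$ and $\eta=(u^2,s)$. Otherwise put
$\zeta=\eta=(\mu,\sigma)$. On a neighborhood of the true value $\eta_n$ of fixed size, we have
$|\eta-\eta_n|\le Ch$. For bounded $\mu_n$ this holds because $\mu^4$ and $s$ are observable. For
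$\mu_n\to\infty$ it is Step~2 in the proof of Proposition~\ref{prop:uniform}, with $H$ trivial.
Both maximizers in $\Lambda_n(\mu_n)$ belong to $\mathcal L_n$. By Theorem~\ref{thm:general}, they
lie within $O_p(n^{-1/2})$ of $\eta_n$.

\emph{Step 2: the score.}
Let $l=\log f_\theta(y)$ for $y\ge0$, and let $\dot l=\nabla_\eta l$. We claim that on this
neighborhood $\dot l$ and its first two derivatives in $\zeta$ are bounded by
$C(1+|y-\mu_n|)^C$. When $\mu_n$ is bounded away from zero, this follows from
$l=\log\varphi_\theta(y)+\log(1+e^{-2\mu y/\sigma^2})-\log2$. When $\mu_n\to0$, write
\[
l=-\tfrac12\log\{2\pi(s-u)\}-\frac{y^2+u}{2(s-u)}+\log\cosh\frac{y\sqrt u}{s-u}.
\]
The function $\log\cosh\sqrt z$ is smooth on $[0,\infty)$ with bounded derivatives. So $l$ is
smooth in $\zeta$, with derivatives of polynomial growth in $y$. Also $\partial_ul=0$ at $u=0$.
Hence the derivative with respect to $u^2$ is $\frac12\int_0^1(\partial_u^2l)(vu,s)\,dv$, and the
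claim follows. At $\zeta=(0,1)$ a Taylor expansion gives
\[
\dot l=\big(-(y^4-6y^2+3)/12,\ (y^2-1)/2\big),
\]
with covariance matrix $\operatorname{diag}(1/6,1/2)$.

\emph{Step 3: quadratic expansion.}
Let $\mathbb G_n\dot l$ be the centered sum of the scores at $|Y_1|,\dots,|Y_n|$, divided by
$\sqrt n$. By Step~2, as a function of $\zeta$ on a rectangle it has a $W^{2,2}$ norm with bounded
second moment. By the Sobolev embedding it is H\"older continuous with an $O_p(1)$ constant.

Let $\lambda$ be the log density ratio of $\eta_n+t/\sqrt n$ to $\eta_n$. We have
$-\E\lambda=\E(e^\lambda-1-\lambda)$ and
$|e^\lambda-1-\lambda-\lambda^2/2|\le|\lambda|^3(1+e^\lambda)$. With Step~2, these show that
$\E\dot l(\eta_n)=0$ and that $-n\E\lambda=\frac12t^\top I_nt+o(1)$, where $I_n$ is the covariance
matrix of $\dot l(\eta_n)$. Consequently, uniformly over bounded feasible $t$,
\[
\ell_n(\eta_n+t/\sqrt n)-\ell_n(\eta_n)
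=t^\top\mathbb G_n\dot l(\eta_n)-\tfrac12t^\top I_nt+o_p(1).
\]
Along a further subsequence $I_n\to I_\infty$. This matrix is positive definite, because
$-\E\lambda\ge h^2\ge c|t|^2/n$. Lyapunov's theorem gives
$\mathbb G_n\dot l(\eta_n)\dto N(0,I_\infty)$.

\emph{Step 4: maximization.}
The restricted model is $t_1=0$. If $\tau=\infty$, every bounded set of $t$ is eventually
feasible, and the limit is $\chi^2_1$. If $\tau<\infty$, then
$I_\infty=\operatorname{diag}(1/6,1/2)$ and the constraint is $t_1\ge-\sqrt n\,\mu_n^4$. With
$t_1=\sqrt6\,z$, the limiting problem is to maximize $2zZ-z^2$ over $z\ge-\tau$. Its solution
$z=\max(Z,-\tau)$ gives both limit laws.

The limit of $\Lambda_n$ is at most $Z^2$, with equality when $\tau=\infty$. Every parameter
sequence has a subsequence along which $\tau$ exists, so the coverage statement follows.
\end{proof}

\section{A nondegenerate sample with two maximizing orbits}\label{app:tie}

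\begin{proposition}[Failure of uniqueness]
Let $d=1$ and $n\ge49$. For some $t\in[0,1/4]$, the likelihood of the sample $(1,t,\dots,t)$ has
global maximizers in two different orbits.
\end{proposition}

\begin{proof}
Let $0\le t\le t_1=\sqrt{3/(n-1)}$ and put $a_j=n^{-1}\sum_iy_i^j$. Then $a_2\le4/n$ and
$a_4\ge1/n$, so $a_4>3a_2^2$. The likelihood equations are
\[
\sigma^2=a_2-\mu^2,\qquad \frac1n\sum_iy_i\tanh(\mu y_i/\sigma^2)-\mu=0.
\]
After substituting the first, the left side of the second is
$\mu^3(3a_2^2-a_4)/(3a_2^3)+O(\mu^5)$, uniformly in $t$. So there is $b>0$ such that, for all
$t\in[0,t_1]$, no critical point has $0<|\mu|<b$. Let $E_0$ be the set of $t$ for which some
maximizer has $\mu=0$, and $E_1$ the set for which some maximizer has $|\mu|\ge b$. These sets
cover $[0,t_1]$. They are closed because the maximizers stay in a compact set.

At $t=0$, a critical point with $\mu>0$ would give $z=n\mu\in(0,1)$ with
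$\operatorname{artanh}z=z/(1-z^2/n)$. Comparing power series shows that the left side is strictly
larger. Hence $0\in E_0$.

At $t=t_1$, the sample variance $v$ satisfies $v<1/n=a_2/4$. Use the folded density on
$[0,\infty)$. The largest log-likelihood with $\mu=0$ is $-\frac n2\log(2\pi e\,a_2/4)$, whereas
the value at $(\bar y,v)$ exceeds $-\frac n2\log(2\pi e\,v)$. Hence $t_1\in E_1$. Since
$[0,t_1]$ is connected, $E_0$ and $E_1$ intersect.
\end{proof}

\end{document}
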